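\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{Function-Counting Without General Position:\\ Matching Bounds for Arbitrary Point Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cover's function-counting theorem gives the number of linearly separable dichotomies of a point set in general position. For an arbitrary set of $N$ feature vectors of rank $r$ and Kruskal rank $s$, H\"aberle and B\"olcskei bounded this number by Cover's counts in dimensions $s$ and $r$. These two bounds differ by a factor of order $N^{r-s}$. We give bounds that match up to a factor independent of $N$. With every point set we associate $r-1$ densities, which measure how strongly it concentrates on unions of subspaces, and we prove that the number of separable dichotomies lies between $e^{-r}$ and $e^{r}$ times their product. No genericity is assumed, and an exponential factor is unavoidable on either side. The result is applied to binary sparse vectors, to random samples from low-dimensional sets, and to Cover's problem of generalization.
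\end{abstract}

\section{Introduction}

Function-counting theory measures the classification capabilities of a feature map $\Phi$ on a finite set $F$ by the number $C_F$ of dichotomies of $F$ that hyperplanes through the origin of feature space can realize. If the $N$ feature vectors span a space of dimension $r$ and are in general position in it, Cover's theorem \cite{Cover} states that $C_F$ equals
\[
C(N,r)\coloneqq 2\sum_{k=0}^{r-1}\binom{N-1}{k}.
\]

Sparse, quantized, or symmetric data are usually far from general position. For such data, H\"aberle and B\"olcskei \cite[Theorem~2.1]{HB} proved that
\begin{equation}\label{eq:HB}
C(N,s)\le C_F\le C(N,r),
\end{equation}
with strict inequalities if $0<s<r$, where $s$ is the Kruskal rank of the feature vectors. Their formula for the separation capacity rests on this theorem. The two sides of \eqref{eq:HB} have orders $N^{s-1}$ and $N^{r-1}$, however, and one dependent triple suffices to force $s\le2$. The exact formulas of Winder \cite{Winder} and Zaslavsky \cite{Zas} are sums of exponentially many terms, from which the size of $C_F$ is hard to read off.

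We ask which features of an arbitrary point set determine the order of magnitude of $C_F$, uniformly in the dimension. Our contributions are the following.

\begin{enumerate}[label=(\roman*)]
\item We associate with $\Phi(F)$ numbers $m_1\ge\dots\ge m_{r-1}\ge1$, called its densities, and show in Theorem~\ref{thm:main} that
\[
e^{-r}\,m_1\cdots m_{r-1}<C_F<e^{r}\,m_1\cdots m_{r-1}.
\]
Equivalently, this determines the number of regions of every real central hyperplane arrangement up to a factor $e^{r}$. In particular, the upper bound in \eqref{eq:HB} is attained up to a factor $e^{2r}$ as soon as every subspace of dimension $k+1$ contains at most $1+k(N-1)/(r-1)$ feature vectors, however small $s$ may be.

\item We evaluate the densities for two kinds of low-dimensional data. For binary vectors of any fixed sparsity they are all equal. For random samples we obtain the exponent of $N$ in $C_F$, which \eqref{eq:HB} only confines to $[s-1,r-1]$, and the leading coefficient up to an explicit factor.

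\item We determine the accumulated ambiguity of generalization along an arbitrary sequence of points, up to an additive error of $r-1$.
\end{enumerate}

The closest earlier result known to us is due to Lund \cite{Lund}, who extended a theorem of Beck \cite{Beck}; see also Do \cite{Do}. Lund determined the number of flats spanned by a real point set in terms of its coverings by flats of small total dimension, up to unspecified constants depending on the dimension. Since an arrangement has at least as many regions as flats, this gives lower bounds on $C_F$ for fixed $r$. Counting flats cannot give (i), because the number of flats can be smaller than $C_F$ by a factor superexponential in $r$ (Remark~\ref{rem:sharp}). In growing dimension, precise counts are known for linear and polynomial features on the Boolean cube \cite{Zuev,KKS,BV,Xie,Anthony}, by methods specific to the cube. There are also algorithmic results on related counts, namely an approximation of the number of bases of a matroid within a factor $2^{O(r)}$ \cite{AOV} and a randomized approximation scheme for bases without broken circuits \cite{FPRAS}.

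Several of our tools are known. The densities are, after a change of variable, the critical values of Narayanan's principal sequence of partitions \cite{Nar} for the rank function, and the same minimization problem appears in Trok's work on arrangements \cite{Trok}. The lower bound uses an incidence inequality of Langer \cite{Langer} and of de Borbon and Panov \cite{dBP1,dBP2}. The main new step is Lemma~\ref{lem:alt}. It shows that a point set either splits into two smaller ones at a bounded cost, or is spread well enough for this inequality to control its projections. As a result, each dimension costs at most a factor $e$.

Section~\ref{sec:bounds} contains the main theorem and its proof. Low-dimensional datasets are treated in Section~\ref{sec:lowdim} and generalization in Section~\ref{sec:gen}. Appendix~\ref{app:notation} fixes notation, and Appendices~\ref{app:count} and~\ref{app:iso} recall two counting formulas and radial isotropic position.

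\section{Matching function-counting bounds}\label{sec:bounds}

Let $E\subseteq\R^M$, let $\Phi\colon E\to\R^{M'}$, and let $F\subseteq E$ be finite. If $\Phi$ vanishes at a point of $F$, then $C_F=0$. If two feature vectors are parallel, one of the two points can be discarded without changing $C_F$. A single remaining point gives $C_F=2$.

We may therefore assume that the feature vectors form a \emph{configuration}, that is, a finite set $X$ of at least two nonzero, pairwise nonparallel vectors in a real vector space. We write $C(X)$ for the number of its separable dichotomies, so that $C_F=C(\Phi(F))$. Only the directions of the vectors matter, and we identify parallel vectors throughout.

For nonempty $T\subseteq X$ put $d(T)\coloneqq\rank T-1$. Set $N\coloneqq|X|$, $r\coloneqq\rank X$, and $n\coloneqq r-1$. A \emph{flat} is a nonempty set $S$ with $S=X\cap\spn S$, and it is \emph{proper} if $1\le d(S)\le n-1$. For $t\ge0$ and a partition $\cP$ of $X$, define
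\[
c_t(\cP)\coloneqq|\cP|+t\sum_{T\in\cP}d(T),\qquad \rho_X(t)\coloneqq\min_{\cP}c_t(\cP).
\]
A minimizing partition is called \emph{optimal at $t$}.

The function $\rho_X$ is concave and piecewise linear, with integer slopes. For $0\le t\le1$ we have
\[
c_t(\cP)=(1-t)|\cP|+t\sum_{T\in\cP}\rank T\ge1+tn,
\]
with equality for $\cP=\{X\}$. For large $t$ the partition into singletons is optimal and $\rho_X(t)=N$. Thus the slope of $\rho_X$ falls from $n$ to $0$, which justifies the following definition.

\begin{definition}[Densities]
The \emph{densities} of $X$ are the unique numbers $m_1\ge\dots\ge m_n\ge1$ such that
\[
\rho_X(t)=1+\sum_{i=1}^n\min\{t,m_i\},\qquad t\ge0.
\]
We put $\Pi(X)\coloneqq m_1\cdots m_n$, and call $X$ \emph{balanced} if $m_1=\dots=m_n$.
\end{definition}

We have $\rho_X(t)=N$ exactly when $t\ge m_1$, and $N-c_t(\cP)=\sum_{T\in\cP}(|T|-1-t\,d(T))$. Hence
\begin{equation}\label{eq:m1}
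\sum_{i=1}^n m_i=N-1,\qquad m_1=\max_{T\subseteq X,\ |T|\ge2}\frac{|T|-1}{d(T)}.
\end{equation}
In particular, $X$ is balanced if and only if $|T|-1\le d(T)(N-1)/n$ for every flat $T$. The densities can be computed in polynomial time from a rank oracle \cite{Nar}.

\begin{theorem}\label{thm:main}
Let the feature vectors of $F$ form a configuration of rank $r$ with densities $m_1,\dots,m_{r-1}$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\displaystyle C_F\le2\prod_{i=1}^{r-1}m_i\Bigl(1+\frac1{m_i}\Bigr)^{m_i}<2e^{r-1}\prod_{i=1}^{r-1}m_i$.
\item $\displaystyle C_F\ge2e^{-(r-2)}\prod_{i=1}^{r-1}m_i$.
\end{enumerate}
In particular, $\bigl|\ln C_F-\sum_i\ln m_i\bigr|<r$.
\end{theorem}

\begin{remark}[Comparison with \eqref{eq:HB}]
The ratio of the bounds in Theorem~\ref{thm:main} is less than $e^{2r}$ for every $N$. For fixed $s<r$, the ratio of the bounds in \eqref{eq:HB} grows like $N^{r-s}$. Either bound in \eqref{eq:HB} can still be the better one, for example when $s=r$, but only by a factor less than $e^{2r}$.
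\end{remark}

\begin{remark}[Sharpness]\label{rem:sharp}
Let $N=\binom{r+1}2$. The vectors $e_i-e_j$, $1\le i<j\le r+1$, form a balanced configuration, because a subset of rank $k$ has at most $\binom{k+1}2$ elements. So do $N$ vectors in general position in $\R^r$. Both configurations have $\Pi=((r+2)/2)^{r-1}$, while their dichotomy counts are
\[
(r+1)!=(2/e+o(1))^r\,\Pi\qquad\text{and}\qquad C(N,r)=(e-o(1))^r\,\Pi.
\]
Hence the base $e$ in (a) is optimal, and the base $1/e$ in (b) cannot be raised above $2/e$. We do not know the optimal base in (b). The flats of the first configuration correspond to set partitions, so there are only $(r+1)!\,(\ln r)^{-(1+o(1))r}$ of them.
\end{remark}

\begin{remark}[The role of the field]
The densities and the formulas of Theorem~\ref{thm:nbc} make sense for every simple matroid. For a projective plane of order $q$ they give $\Pi=q^2(q+1)^2/4$ and the count $2(q+1)(q^2+1)$. Thus (b) is false for general matroids and, unlike \eqref{eq:HB}, cannot follow from deletion and contraction alone.
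\end{remark}

The proof of Theorem~\ref{thm:main} relies on two operations that lower the dimension, and on four lemmas. Let $n\ge2$ and $V\coloneqq\spn X$. For $x\in X$, the \emph{contraction} $X/x$ consists of the distinct directions of the images of $X\setminus\{x\}$ in $V/\R x$. It satisfies $d(X/x)=n-1$.

Next let $S$ be a proper flat, $a\coloneqq d(S)$, and $W\coloneqq\spn S$. Call a linear functional $\ell$ on $W$ \emph{generic} if it vanishes identically on none of the nonzero subspaces $W\cap\spn T$, $T\subseteq X$. Generic functionals are dense. Fix one, and let $\pi\colon V\to V/\ker\ell$ be the quotient map. If $W\cap\spn T$ has dimension $j$, then $\ker\ell\cap\spn T$ has dimension $\max\{j-1,0\}$. Hence, for nonempty $T\subseteq X$,
\begin{equation}\label{eq:dpi}
d(\pi T)=\begin{cases}d(T)&\text{if }W\cap\spn T=\{0\},\\ d(T\cup S)-a&\text{otherwise.}\end{cases}
\end{equation}
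It follows that $\pi$ sends $S$ to the single direction $p\coloneqq\pi(W)$, and sends the elements of $X\setminus S$ to distinct directions other than $p$. We call the resulting configuration the \emph{collapse} $X_S$; in matroid theory it is known as a complete principal truncation. It has $N-|S|+1$ elements, $d(X_S)=n-a$, and the ranks of its subsets do not depend on $\ell$.

The second case of \eqref{eq:dpi} occurs exactly when $p$ lies in $\spn\pi T$. So the preimage $\widehat Y\subseteq X$ of a nonempty set $Y\subseteq X_S$ satisfies
\begin{equation}\label{eq:lift}
d(\widehat Y)=d(Y)+a\quad\text{if }p\in Y,\qquad d(\widehat Y)=d(Y)\quad\text{if }p\notin\spn Y.
\end{equation}

\begin{lemma}[Structure of the densities]\label{lem:dens}
Let $X$ be a configuration.
\begin{enumerate}[label=(\alph*)]
\item If $X$ is not balanced, it has a proper flat $S$ with $\Pi(X)=\Pi(S)\Pi(X_S)$.
\item There are partitions $\cP_t$, $t>0$, such that $\cP_t$ is optimal at $t$ and $\cP_{t'}$ refines $\cP_t$ whenever $t'>t$.
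\end{enumerate}
\end{lemma}
\begin{proof}Given in Subsection~\ref{sub:dens}.\end{proof}

The next two lemmas are known, and we include short proofs for completeness. The first inequality below goes back to Greene \cite{Greene} and Brylawski \cite{Bry}, and the second is from \cite{FSTT}.

\begin{lemma}[Recursive inequalities]\label{lem:rec}
If $n\ge2$, then
\begin{enumerate}[label=(\alph*)]
\item $C(X)\ge\frac12C(S)\,C(X_S)$ for every proper flat $S$;
\item $C(X)\ge\frac1n\sum_{x\in X}C(X/x)$.
\end{enumerate}
\end{lemma}
\begin{proof}Given in Subsection~\ref{sub:rec}.\end{proof}

\begin{lemma}[Incidence inequality, \cite{Langer,dBP1,dBP2}]\label{lem:inc}
If $X$ is balanced and $n\ge2$, then
\[
\sum_{x\in X}\bigl(|X/x|-1\bigr)\ge\frac{n-1}{n+1}\,N^2.
\]
\end{lemma}
\begin{proof}Given in Subsection~\ref{sub:inc}.\end{proof}

\begin{lemma}[Splitting alternative]\label{lem:alt}
Let $X$ be balanced with $n\ge2$ and density $m=(N-1)/n$. Put $\tau\coloneqq m$ if $n\le4$ and $\tau\coloneqq mn/(n+1)$ if $n\ge5$. Then at least one of the following holds.
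\begin{enumerate}[label=(\roman*)]
\item Some proper flat $S$ satisfies $\Pi(S)\Pi(X_S)\ge\Pi(X)/e$.
\item Every $T\subseteq X$ with $2\le d(T)\le n-1$ satisfies $|T|-1\le\tau\,(d(T)-1)$.
\end{enumerate}
\end{lemma}
\begin{proof}Given in Subsection~\ref{sub:alt}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X=\Phi(F)$.

(a) Fix a total order on $X$, with least element $x_0$, and take the partitions $\cP_t$ of Lemma~\ref{lem:dens}(b). Let $U_t$ be the set of elements that are not the least in their block of $\cP_t$. These sets decrease as $t$ grows.

Suppose that $t>0$ is not a density. Then the line $t'\mapsto c_{t'}(\cP_t)$ is the tangent to $\rho_X$ at $t$. Comparing slopes and intercepts gives
\[
\sum_{T\in\cP_t}d(T)=\kappa(t)\coloneqq|\{i:m_i>t\}|,\qquad |U_t|=N-|\cP_t|=\sum_{i:\,m_i>t}m_i.
\]
In particular $U_t=X\setminus\{x_0\}$ for $t<1$. Each $x\ne x_0$ therefore leaves $U_t$ at a time $w(x)$ that is a density. A density $m$ of multiplicity $k$ is the leaving time of exactly $km$ elements.

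Let $I\subseteq X$ contain no broken circuit (see Appendix~\ref{app:count}), and let $T$ be a block of $\cP_t$. The set $(I\cap T)\cup\{\min T\}$ is linearly independent, since a circuit inside it would leave its broken circuit in $I$. Hence $|I\cap T\cap U_t|\le d(T)$, and summing over the blocks yields $|I\cap U_t|\le\kappa(t)$. Integrating against $dt/t$ over $(1,\infty)$ and exponentiating, we obtain
\[
\prod_{x\in I\setminus\{x_0\}}w(x)\le\Pi(X).
\]
By Theorem~\ref{thm:nbc}, $C(X)$ is the number of such sets $I$. Consequently,
\[
C(X)\le\Pi(X)\sum_{I\subseteq X}\ \prod_{x\in I\setminus\{x_0\}}\frac1{w(x)}
=2\Pi(X)\prod_{x\ne x_0}\Bigl(1+\frac1{w(x)}\Bigr)
=2\prod_{i=1}^nm_i\Bigl(1+\frac1{m_i}\Bigr)^{m_i}.
\]

(b) We prove $C(X)\ge2e^{1-n}\Pi(X)$ for all configurations by induction on $n$. For $n=1$ we have $C(X)=2N$ and $\Pi(X)=N-1$. Let $n\ge2$.

\smallskip\noindent\underline{Step (b.1): Configurations that split.}
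Suppose that a proper flat $S$ satisfies $\Pi(S)\Pi(X_S)\ge\Pi(X)/e$. Since $d(S)+d(X_S)=n$, Lemma~\ref{lem:rec}(a) and the induction hypothesis give
\[
C(X)\ge2e^{2-n}\Pi(S)\Pi(X_S)\ge2e^{1-n}\Pi(X).
\]
By Lemma~\ref{lem:dens}(a), we may thus assume that $X$ is balanced, with density $m$, and that alternative (ii) of Lemma~\ref{lem:alt} holds.

\smallskip\noindent\underline{Step (b.2): The densities of a contraction.}
Fix $x\in X$ and put $y_x\coloneqq|X/x|-1$. We claim that
\begin{equation}\label{eq:linear}
\Pi(X/x)\ge\tau^{n-2}\bigl(y_x-(n-2)\tau\bigr).
\end{equation}
Let $Y\subseteq X/x$ satisfy $1\le d(Y)\le n-2$. Choosing one preimage of each element of $Y$ and adding $x$ produces a set $T\subseteq X$ with $|T|=|Y|+1$ and $d(T)=d(Y)+1$. By (ii), $|Y|-1\le\tau\,d(Y)$.

Now apply \eqref{eq:m1} to $X/x$. If $y_x\ge(n-1)\tau$, then $X/x$ is balanced and all its densities are at least $\tau$. Otherwise all its densities are at most $\tau$. In both cases the $n-1$ densities have the form $\tau(1+u_i)$, where the numbers $u_i>-1$ are either all nonnegative or all nonpositive. Therefore $\prod_i(1+u_i)\ge1+\sum_iu_i$. As $\sum_iu_i=y_x/\tau-(n-1)$, this proves \eqref{eq:linear}.

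\smallskip\noindent\underline{Step (b.3): Averaging over the contractions.}
The right-hand side of \eqref{eq:linear} is affine in $y_x$, so Lemma~\ref{lem:inc} bounds its sum over $x$. Together with Lemma~\ref{lem:rec}(b), the induction hypothesis, and $N\ge mn$, this gives
\[
C(X)\ge\frac{2e^{2-n}}n\sum_{x\in X}\Pi(X/x)\ge2e^{2-n}B,\qquad
B\coloneqq m\,\tau^{n-2}\Bigl(\frac{mn(n-1)}{n+1}-(n-2)\tau\Bigr).
\]
For $n\le4$ we have $B=\frac2{n+1}m^n$, and for $n\ge5$ we have $B=\bigl(\frac n{n+1}\bigr)^{n-1}m^n$. In either case $B\ge m^n/e=\Pi(X)/e$, which closes the induction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dens}}\label{sub:dens}

\begin{proof}
(a) Let $S$ attain the maximum in \eqref{eq:m1}, and put $a\coloneqq d(S)$. Then $S$ is a flat, since $X\cap\spn S$ has the same rank. It is proper because $X$ is not balanced. By \eqref{eq:m1}, $S$ is balanced with density $m_1$. We show that
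\begin{equation}\label{eq:rho}
\rho_X(t)=\rho_{X_S}(t)+ta,\qquad0\le t\le m_1.
\end{equation}

Let $\cQ$ be a partition of $X_S$ that is optimal at $t$, and let $Y_0$ be its block containing $p$. If another block $Y$ had $p$ in its span, then $d(Y\cup Y_0)\le d(Y)+d(Y_0)$, and merging the two blocks would lower $c_t$. So \eqref{eq:lift} applies to every block, and the preimages form a partition $\widehat\cQ$ of $X$ with $c_t(\widehat\cQ)=c_t(\cQ)+ta$. This proves ``$\le$'' in \eqref{eq:rho}.

Conversely, let $\cP$ be a partition of $X$. Let $T_1,\dots,T_k$ be its blocks that meet $S$, and let $U$ be their union. The block $T_j$ adds at most $d(T_j)-d(T_j\cap S)$ dimensions to $W$, whence
\[
d(\pi U)=d(U)-a\le\sum_{j=1}^kd(T_j)-\sum_{j=1}^kd(T_j\cap S).
\]
Moreover, by \eqref{eq:m1},
\[
\sum_{j=1}^kd(T_j\cap S)\ge\frac{|S|-k}{m_1}=a-\frac{k-1}{m_1}.
\]
The set $\pi U$ and the images of the remaining blocks form a partition $\cQ$ of $X_S$ with
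\[
c_t(\cQ)\le c_t(\cP)-ta-(k-1)(1-t/m_1)\le c_t(\cP)-ta.
\]
This proves \eqref{eq:rho}.

Taking $t=m_1$ gives $\rho_{X_S}(m_1)=N-m_1a=|X_S|$. Both $\rho_X$ and $\rho_{X_S}$ are thus constant on $[m_1,\infty)$, and $\rho_X(t)=\rho_{X_S}(t)+a\min\{t,m_1\}$ for all $t\ge0$. The densities of $X$ are therefore $a$ copies of $m_1$, followed by the densities of $X_S$.

(b) We use induction on $n$. For $t\ge m_1$ take the partition into singletons. For $t<m_1$ take $\{X\}$ if $X$ is balanced, as it always is when $n=1$. Otherwise take the preimages of the partitions that the induction hypothesis provides for $X_S$. They are nested, and they are optimal by the proof of \eqref{eq:rho}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rec}}\label{sub:rec}

\begin{proof}
(a) A separable dichotomy of $S$ is realized by an open set of functionals on $W$, hence by a generic functional $\ell$. Form $X_S$ with this $\ell$. By \eqref{eq:dpi} and Theorem~\ref{thm:nbc}, $C(X_S)$ does not depend on the choice.

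A functional on $V/\ker\ell$, composed with $\pi$, restricts on $W$ to a multiple of $\ell$. The multiple is positive for exactly half of the separable dichotomies of $X_S$. These yield $C(X_S)/2$ distinct separable dichotomies of $X$, all extending the given dichotomy of $S$.

(b) Let $\cA$ be a finite set of distinct linear hyperplanes in a space of dimension $k\ge2$. Write $R(\cA)$ for the number of its regions and $f(\cA)$ for the number of its facets, that is, its faces of dimension $k-1$. We claim that
\[
f(\cA)\le(k-1)R(\cA).
\]
This is clear if $k=2$ or $\cA=\emptyset$. Otherwise choose $H\in\cA$, put $\cA'\coloneqq\cA\setminus\{H\}$, and let $\cA''$ be the arrangement induced on $H$. Then $R(\cA)=R(\cA')+R(\cA'')$. Adding $H$ creates $R(\cA'')$ facets inside $H$ and cuts some facets of $\cA'$ in two. The latter meet $H$ in distinct facets of $\cA''$. By induction on $k$ and $|\cA|$,
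\[
f(\cA)\le f(\cA')+R(\cA'')+f(\cA'')\le(k-1)R(\cA')+(k-1)R(\cA''),
\]
which proves the claim. For the hyperplanes $\{x\}^\perp\subset V$, $x\in X$, we have $k=n+1$ and $R(\cA)=C(X)$, and $\{x\}^\perp$ contains exactly $C(X/x)$ facets.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:inc}}\label{sub:inc}

\begin{proof}
We use the frame-potential argument of \cite{dBP2}. After an invertible linear map and a rescaling, we may assume that $X$ consists of unit vectors in $\R^r$ with
\begin{equation}\label{eq:iso}
\sum_{x\in X}xx^{\mathsf T}=\frac Nr\,\mathrm{Id}.
\end{equation}
Indeed, let $m$ be the density of $X$. If $m=1$, then $X$ is a basis. If $m>1$, a subspace of dimension $1\le k<r$ contains at most
\[
1+m(k-1)=k\Bigl(m-\frac{m-1}k\Bigr)<k\Bigl(m-\frac{m-1}r\Bigr)=\frac{kN}r
\]
elements of $X$, and Proposition~\ref{prop:iso} applies.

Let $L$ range over the flats of rank two. The symmetric matrix $\sum_{x\in L}xx^{\mathsf T}$ has rank two and trace $|L|$. Its squared Frobenius norm $\sum_{x,y\in L}\langle x,y\rangle^2$ is therefore at least $|L|^2/2$. Every pair of distinct elements lies in exactly one $L$. Taking squared Frobenius norms in \eqref{eq:iso}, we find
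\[
\frac{N^2}r=\sum_{x,y\in X}\langle x,y\rangle^2\ge N+\sum_L\Bigl(\frac{|L|^2}2-|L|\Bigr)=N+\binom N2-\frac12\sum_L|L|.
\]
The elements of $X/x$ correspond to the flats $L$ containing $x$. Hence
\[
\sum_{x\in X}|X/x|=\sum_L|L|\ge N+\Bigl(1-\frac2r\Bigr)N^2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:alt}}\label{sub:alt}

\begin{proof}
For $n=2$, statement (ii) is vacuous, so let $n\ge3$. We bend the linear bound $|T|-1\le m\,d(T)$ into a convex one and stop as soon as some flat attains it.

\smallskip\noindent\underline{Step 1: Choice of the flat.}
Define $g$ on $\{0,\dots,n\}$ by
\[
g(0)=0,\qquad g(1)=\tau/2,\qquad g(k)=\tau(k-1)\ \ (2\le k\le n-1),\qquad g(n)=mn.
\]
Its first two increments equal $\tau/2$, its last increment is at least $2\tau$, and all others equal $\tau$. So $g$ is convex, and $g(k)\le mk$. For $\theta\in[0,1]$ put $g_\theta(k)\coloneqq(1-\theta)mk+\theta g(k)$. Let $\theta$ be the largest number in $[0,1]$ for which
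\begin{equation}\label{eq:profile}
|T|-1\le g_\theta(d(T))\qquad\text{for all nonempty }T\subseteq X.
\end{equation}
It exists because \eqref{eq:profile} is a closed condition that holds for $\theta=0$. If $\theta=1$, we obtain (ii).

Suppose that $\theta<1$. The values $g_\theta(0)$ and $g_\theta(n)$ do not depend on $\theta$, so equality holds in \eqref{eq:profile} for some set $S$ with $1\le d(S)\le n-1$. Applying \eqref{eq:profile} to $X\cap\spn S$ shows that $S$ is a flat. Put $a\coloneqq d(S)$, $b\coloneqq n-a$, and $y\coloneqq|S|-1=g_\theta(a)$.

\smallskip\noindent\underline{Step 2: Both $S$ and $X_S$ are balanced.}
By convexity, $g_\theta(k)\le ky/a$ for $k\le a$, so $S$ is balanced.

Let $Y$ be a flat of $X_S$ and $k\coloneqq d(Y)\le b$. If $p\in Y$, then \eqref{eq:lift} and \eqref{eq:profile} give
\[
|Y|-1=|\widehat Y|-|S|\le g_\theta(a+k)-g_\theta(a).
\]
If $p\notin Y$, then $p\notin\spn Y$ because $Y$ is a flat. Now \eqref{eq:lift}, \eqref{eq:profile}, and convexity give
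\[
|Y|-1\le g_\theta(k)\le g_\theta(a+k)-g_\theta(a).
\]
By convexity once more, the common right-hand side is at most $k(mn-y)/b$. Since $|X_S|-1=mn-y$, the configuration $X_S$ is balanced.

\smallskip\noindent\underline{Step 3: The cost of splitting.}
By Step 2,
\[
\Pi(S)\Pi(X_S)=\Bigl(\frac ya\Bigr)^a\Bigl(\frac{mn-y}b\Bigr)^b.
\]
This expression increases in $y$ on $[0,ma]$, and $g(a)\le y\le ma$. It thus suffices to show that
\[
h\coloneqq\frac1{m^n}\Bigl(\frac{g(a)}a\Bigr)^a\Bigl(\frac{mn-g(a)}b\Bigr)^b\ge\frac1e.
\]
We use that $(1-1/a)^a$ increases in $a$, and that $(1+c/b)^b$ increases in $b$ for $c>0$.

Let $n\le4$, so that $\tau=m$. For $a=1$ we have $h=\frac12(1+\frac1{2b})^b\ge\frac12$. For $a\ge2$ we have $h=(1-\frac1a)^a(1+\frac1b)^b\ge\frac14\cdot2$.

Let $n\ge5$, so that $mn=(n+1)\tau$. Then $h=h'/(1+1/n)^n$, where
\[
h'=\frac12\Bigl(1+\frac3{2b}\Bigr)^b\quad\text{if }a=1,\qquad
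h'=\Bigl(1-\frac1a\Bigr)^a\Bigl(1+\frac2b\Bigr)^b\quad\text{if }a\ge2.
\]
If $a=1$, then $h'\ge5/4$. If $a,b\ge2$, then $h'\ge\frac14\cdot4=1$. If $b=1$ and $a\ge6$, then $h'\ge3(5/6)^6>1$. In these cases $h>1/e$. There remain the cases $b=1$ and $n\in\{5,6\}$, in which
\[
h\ge\frac{3(3/4)^4}{(7/6)^6}>0.375>\frac1e.\qedhere
\]
\end{proof}

\section{Dichotomy counts on low-dimensional datasets}\label{sec:lowdim}

Theorem~\ref{thm:main} reduces the estimation of $C_F$ to the computation of densities. We carry this out first for finite sets of sparse vectors, where symmetry takes the place of genericity, and then for random samples.

\subsection{Binary sparse vectors}

\begin{lemma}\label{lem:sym}
Suppose that a finite group acts linearly on $\spn X$, permutes the directions of $X$ transitively, and has no proper subgroup of index less than $r$. Then $X$ is balanced.
\end{lemma}

\begin{proof}
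Call a nonempty set $T$ \emph{tight} if $|T|-1=m_1d(T)$. Singletons are tight. If two tight sets $T$ and $T'$ intersect, then \eqref{eq:m1} and submodularity of the rank give
\[
|T\cup T'|-1\ge m_1\bigl(d(T)+d(T')-d(T\cap T')\bigr)\ge m_1d(T\cup T'),
\]
so their union is tight. Hence the maximal tight sets form a partition $\cP$, whose blocks the group permutes transitively. Some block, and therefore every block, has $d(T)\ge1$.

As $c_{m_1}(\cP)=N$, the partition is optimal at $m_1$. The slopes of $\rho_X$ are at most $n$, so $|\cP|\le\sum_{T\in\cP}d(T)\le n<r$. The stabilizer of a block has index $|\cP|$. Thus $|\cP|=1$, and $X$ is tight.
\end{proof}

\begin{proposition}\label{prop:sparse}
Let $M\ge5$ and $1\le q\le M-1$. Let $F\subset\{0,1\}^M$ consist of the $N=\binom Mq$ vectors with exactly $q$ ones, and let $\Phi=\mathrm{Id}$. Then
\[
\Bigl|\ln C_F-(M-1)\ln\frac{N-1}{M-1}\Bigr|<M.
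\]
\end{proposition}

\begin{proof}
The set $F$ has rank $M$, and the alternating group on the coordinates acts transitively on it. This group is simple and has more than $(M-1)!$ elements, so it has no proper subgroup of index less than $M$. By Lemma~\ref{lem:sym}, all densities equal $(N-1)/(M-1)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

For $2\le q\le M-2$ the Kruskal rank of $F$ is at most $3$, so the lower bound in \eqref{eq:HB} is at most $N^2$. Proposition~\ref{prop:sparse} gives $C_F=(N/M)^{M-1}e^{O(M)}$, uniformly in $q$.

\begin{remark}
The exact count for sparse vectors in \cite[Proposition~3.2]{HB} does not apply to such sets. It requires genericity across different supports, which \cite[Assumption~3.1]{HB} does not guarantee. For $M=4$ and $q=2$ that assumption holds and the formula gives $52$. But the sets $T$ with $|T|-\rank T$ odd are the three $4$-cycles and the six $5$-element subsets, so $C_F=64-2\cdot9=46$ by Theorem~\ref{thm:nbc}. This does not affect the statements of \cite{HB} about almost every point set.
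\end{remark}

\begin{remark}
The configuration $\{1\}\times\{0,1\}^M$ is also balanced, since an affine subspace of dimension $k$ contains at most $2^k$ vertices of the cube. Theorem~\ref{thm:main} thus recovers the count $2^{M^2-M\log_2M+O(M)}$ of Boolean threshold functions due to Kahn, Koml\'os, and Szemer\'edi \cite{KKS}, without any estimate on random matrices. A more precise result is known in this case \cite{Xie}.
\end{remark}

\subsection{Random samples}

Let $\mu$ be a probability measure on $E$, for instance one with a density with respect to a Hausdorff measure. Let $\Phi$ be measurable, and assume that the image measure $\nu\coloneqq\mu\circ\Phi^{-1}$ vanishes on every one-dimensional subspace. By \cite[Section~4]{HB}, the separation capacity is governed by the smallest dimension that the features of a set of positive measure can span. We show that the growth of $C_F$ is governed by a different quantity, a measure-theoretic version of Lund's essential dimension \cite{Lund}.

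For $k\ge0$, let $\cU_k$ be the class of unions $V_1\cup\dots\cup V_j$ of subspaces of $\R^{M'}$ with $\dim V_i\ge2$ and $\sum_i(\dim V_i-1)\le k$. The empty union is allowed. Put
\[
\beta_k\coloneqq\min_{U\in\cU_k}\bigl(1-\nu(U)\bigr),\qquad D\coloneqq\min\{k:\beta_k=0\}.
\]
The minimum defining $\beta_k$ is attained, because Grassmannians are compact and $\nu(V_1\cup\dots\cup V_j)$ is upper semicontinuous in $(V_1,\dots,V_j)$ by Fatou's lemma. We have $1\le D<M'$. As for the densities, there are unique numbers $\alpha_1\ge\dots\ge\alpha_D>0$ such that
\[
\min_{k\ge0}\,(\beta_k+ku)=\sum_{i=1}^D\min\{u,\alpha_i\},\qquad u\ge0.
\]

\begin{proposition}
Let $f_1,f_2,\dots$ be independent with law $\mu$, and let $F_N\coloneqq\{f_1,\dots,f_N\}$. Almost surely, for all sufficiently large $N$,
\[
e^{-2D}\le\frac{C_{F_N}}{\alpha_1\cdots\alpha_D\,N^D}\le e^{2D}.
\]
\end{proposition}

\begin{proof}
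Almost surely $X_N\coloneqq\Phi(F_N)$ is a configuration with $N$ elements for every $N\ge2$. Define $\beta_k^{(N)}$ like $\beta_k$, with the empirical measure $\nu_N$ of $X_N$ in place of $\nu$. The class of all subspaces has finite VC dimension, and hence so does $\cU_k$. By the uniform law of large numbers for such classes \cite{VC}, $\beta_k^{(N)}\to\beta_k$ almost surely.

A partition that is optimal at some $t>0$ has $k\coloneqq\sum_Td(T)<M'$. The spans of its blocks of size at least two form a member of $\cU_k$, so it has at least $N\beta_k^{(N)}$ singletons. Conversely, each $U\in\cU_k$ yields a partition with $\sum_Td(T)\le k$ and at most $k+N(1-\nu_N(U))$ blocks. Hence, for $u>0$,
\[
\Bigl|\frac{\rho_{X_N}(Nu)}N-\min_{k<M'}\bigl(\beta^{(N)}_k+ku\bigr)\Bigr|\le\frac{M'}N.
\]
The densities of $X_N$ thus satisfy $\sum_i\min\{u,m_i/N\}\to\sum_i\min\{u,\alpha_i\}$ for all $u>0$. The limit function determines every subsequential limit of the bounded vector $(m_i/N)_i$, padded with zeros. So $n\ge D$ for large $N$, and $m_i/N\to\alpha_i$ for $i\le D$.

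Almost surely all feature vectors lie in one member of $\cU_D$, so $\rho_{X_N}(t)\le D+Dt$. At $t=m_D$ this reads $\sum_{i>D}m_i\le D-1$. Since $1\le m_i\le e^{m_i-1}$, it follows that
\[
n\le2D-1\qquad\text{and}\qquad1\le\prod_{i>D}m_i\le e^{2D-1-n}.
\]
Theorem~\ref{thm:main} now gives $2e^{2-2D}\le C_{F_N}/(m_1\cdots m_D)\le2e^{2D-1}$, and the assertion follows.
\end{proof}

\section{Generalization on arbitrary datasets}\label{sec:gen}

Following Cover \cite{Cover}, a new point is \emph{ambiguous} with respect to a separable dichotomy if both ways of labeling it give a separable dichotomy. Let $F=\{f_1,\dots,f_N\}$. Denote by $P_k$ the probability that $f_{k+1}$ is ambiguous with respect to a uniformly chosen separable dichotomy of $F_k\coloneqq\{f_1,\dots,f_k\}$. In \cite[Section~5]{HB} this probability is expressed as a quotient of combinatorial sums for almost every sample. The densities control its accumulated value for every sample, in every order.

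\begin{proposition}
Under the assumptions of Theorem~\ref{thm:main},
\[
\Bigl|\sum_{k=1}^{N-1}\ln(1+P_k)-\sum_{i=1}^{r-1}\ln m_i\Bigr|<r-1.
\]
\end{proposition}

\begin{proof}
The vectors realizing a separable dichotomy of $F_k$ form an open set, and $\Phi(f_{k+1})\ne0$. So the dichotomy has at least one separable extension to $F_{k+1}$, and it has two exactly when $f_{k+1}$ is ambiguous. Hence $C_{F_{k+1}}=(1+P_k)C_{F_k}$. Since $C_{F_1}=2$, we obtain $C_F=2\prod_{k=1}^{N-1}(1+P_k)$, and Theorem~\ref{thm:main} applies.
\end{proof}

\appendix

\section{Notation}\label{app:notation}

All subspaces are linear unless they are called affine. The rank of a set of vectors is the dimension of its span. Its Kruskal rank is the largest $s$ such that any $s$ of the vectors are linearly independent. A dichotomy of $F$ is an assignment of a sign to each point. It is separable if it has the form $f\mapsto\operatorname{sign}\langle\Phi(f),w\rangle$, where $w$ is orthogonal to no feature vector. For a configuration in an abstract vector space, linear functionals take the place of $w$. The blocks of a partition $\cP$ are nonempty, and $|\cP|$ is their number.

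\section{Exact counting formulas}\label{app:count}

A \emph{circuit} of a configuration $X$ is a minimal linearly dependent subset. Given a total order on $X$, a \emph{broken circuit} is a circuit with its least element removed. The first statement below is due to Winder \cite{Winder}. The second combines Zaslavsky's theorem \cite{Zas} with the broken circuit theorem of Whitney and Rota; see \cite[Lectures~2 and~4]{Stanley}.

\begin{theorem}\label{thm:nbc}
Every configuration $X$ satisfies $C(X)=\sum_{T\subseteq X}(-1)^{|T|-\rank T}$. For every total order on $X$, this equals the number of subsets of $X$ that contain no broken circuit.
\end{theorem}

\section{Radial isotropic position}\label{app:iso}

The following fact is a form of results of Barthe \cite{Barthe} and Forster \cite{Forster}. We recall the standard variational proof.

\begin{proposition}\label{prop:iso}
Let $X$ be a set of $N$ nonzero vectors in $\R^r$ such that every subspace of dimension $1\le k<r$ contains fewer than $kN/r$ of them. Then there is an invertible matrix $A$ for which the vectors $u_x\coloneqq Ax/\|Ax\|$ satisfy $\sum_{x\in X}u_xu_x^{\mathsf T}=(N/r)\,\mathrm{Id}$.
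\end{proposition}

\begin{proof}
Consider $G(Q)\coloneqq\sum_x\ln\langle Qx,x\rangle$ on the positive definite matrices of determinant one. Take a sequence of such matrices that leaves every compact set, so that their eigenvalues $\lambda_1\ge\dots\ge\lambda_r$ satisfy $\lambda_1/\lambda_r\to\infty$. Along a subsequence, their orthonormal eigenbases converge to a basis $v_1,\dots,v_r$.

Let $i(x)$ be the least $i$ with $\langle x,v_i\rangle\ne0$, and put $N_k\coloneqq|\{x:i(x)\le k\}|$. The hypothesis, applied to $\spn\{v_{k+1},\dots,v_r\}$, gives $N_k>kN/r$ for $1\le k<r$. Summing by parts and using $\prod_i\lambda_i=1$, we obtain
\[
G(Q)\ge\sum_x\ln\lambda_{i(x)}-O(1)=\sum_{k=1}^{r-1}\Bigl(N_k-\frac{kN}r\Bigr)\ln\frac{\lambda_k}{\lambda_{k+1}}-O(1)\longrightarrow\infty.
\]
Hence $G$ attains its minimum, say at $A^2$ with $A$ positive definite. Differentiating $G(Ae^{\varepsilon B}A)$ at $\varepsilon=0$ gives $\sum_x\langle Bu_x,u_x\rangle=0$ for every symmetric $B$ of trace zero. So $\sum_xu_xu_x^{\mathsf T}$ is a multiple of the identity, and its trace is $N$.
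\end{proof}

\end{document}
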